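\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Contraction Does Not Localize Markovian Equilibria:\\ Lower Bounds for Graph-Based Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

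\begin{abstract}
When the best response map of a static game on a graph is a contraction, graph-based neural networks approximate its Nash equilibrium at a depth independent of the number $N$ of players. Similar conditions localize open-loop equilibria of stochastic differential games. We prove that this principle fails for feedback strategies.

For any $\kappa,\rho\in(0,1)$, we construct stochastic differential games on bounded-degree graphs with scalar states, unit noise, unit horizon, and terminal costs of size at most $\rho$ in $C^2$. Their static and open-loop best response maps are $\rho$-contractions, and their open-loop equilibrium splits into independent pairs of players. Nevertheless, every feedback profile whose average exploitability is below a fixed constant has Euclidean Lipschitz constant at least $c(\log N)^{1-\kappa}$. For graph-based networks with arbitrary widths and weights, the same lower bound holds for the depth times the number of time steps. The bounds are unconditional, and they also apply to the mean-square approximation of equilibrium states.
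\end{abstract}

\section{Introduction}

Models of interbank lending, flocking and opinion formation lead to stochastic differential games (SDGs) in which each of many players interacts with a few neighbors. Numerical methods that exploit this sparsity rely on equilibrium play being approximately local as well.

Hu, Long and Zhou \cite{HLZ} built this expectation into the Non-Trainable Modification (NTM) architecture, whose layers pass information along the edges of the interaction graph. For static games with a contractive best response map, they proved that the approximation error decays geometrically in the depth, at a rate independent of the graph. They proposed to cover Markovian equilibria of SDGs by applying that theorem at each time step. However, the static game at a time step involves the continuation values of the players. It is not clear that a contraction hypothesis on the given costs controls these values.

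We show that it does not, and that no other argument can give a size-independent guarantee under this hypothesis. In our examples, the depth or the number of time steps must grow with $N$, even if a small constant fraction of the players may behave arbitrarily.

\smallskip
\noindent\textbf{Related Literature.}
Open-loop equilibria on sparse graphs are local under a contraction condition (Neuman and Tuschmann \cite{NT}), and under convexity together with weak coupling of the marginal costs (Cirant and Redaelli \cite{CR26}). For closed-loop equilibria, there are decay estimates in linear-quadratic models \cite{LS,CR25}. Cirant, Jackson and Redaelli \cite{CJR} obtained dimension-free estimates for the Nash system under semi-monotonicity and an additional weak-interaction condition.

The closest negative results concern static games. Simon and Tomkowicz \cite{ST} used a parity recursion on a non-amenable semigroup to build a Bayesian game with no measurable approximate equilibrium; see also \cite{BST}. Hellman and Levy \cite{HL} showed that hyperfiniteness excludes such examples, and \cite{HRT} characterizes efficient local coordination by amenability. Equilibria in which a fraction of the players may fail are the subject of the PCP-for-PPAD conjecture \cite{BPR}, a proof of which appears in the preprint \cite{OAI}. That result concerns computational hardness. Our bounds use no complexity assumption, and the static version of our dynamic game is trivial to solve.

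We borrow several tools. The parity recursion follows \cite{ST}, and the use of several thresholds follows the purification gate of \cite{DFHM}. We also use the depth-robust graphs of Schnitger \cite{Sch}, expander graphs \cite{HLW}, and the method of ruling out algorithms through their stability under resampling \cite{GS}. That a player may act only to influence a rival's later response is the strategic effect of \cite{FT}.

\smallskip
\noindent\textbf{Main Contributions.}
\begin{enumerate}[(i)]
\item \textbf{A lower bound under contraction.} Theorem~\ref{thm:main} gives SDGs with arbitrarily small contraction constant for which no approximate equilibrium in feedback strategies is local or has a dimension-free Lipschitz constant. We know of no earlier lower bound of this kind for SDGs, with or without contraction.
\item \textbf{A nearly sharp depth bound for static games.} Without contraction, convex static games with scalar actions can require radius $(\log N)^{1-\kappa}$, while radius $O(\log N)$ always suffices (Theorem~\ref{thm:static}).
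\item \textbf{Two robust constructions.} We build a continuous circuit all of whose approximate evaluations are highly sensitive to the input (Proposition~\ref{prop:circuit}). We then force the players to evaluate it, using incentives that exist only in closed loop (Proposition~\ref{prop:pair}).
\end{enumerate}

\smallskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:games} describes the games and the notion of approximation. Section~\ref{sec:lower} states the results and gives the constructions. Section~\ref{sec:concl} lists open questions. The proofs are in Appendix~\ref{app:proofs}.

\smallskip
\noindent\textbf{Common notations.}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a scalar process, $\|\xi\|_{L^2}^2=\E\int_0^1\xi_t^2\ud t$. In Section~\ref{sec:dyn} and in the appendix, the constants $C$ and those implicit in $O(\cdot)$ are absolute.

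\section{Stochastic Differential Games on Graphs}\label{sec:games}

\subsection{The Game Setup}

The players are the vertices $j\in[N]$ of a graph $G$. Player $j$ has state and cost
\begin{equation}\label{eq:game}
\ud X^j_t=\alpha^j_t\ud t+\ud W^j_t,\quad X_0=x,\qquad
J^j_x(\alpha)=\E_x\Big[\frac12\int_0^1|\alpha^j_t|^2\ud t+g^j(X_1)\Big].
\end{equation}
The Brownian motions $W^j$ are independent. The function $g^j$ is smooth and bounded, and depends only on the states of $j$ and its neighbors. The volatility and the horizon are normalized to one. Our results transfer to any other positive values by Brownian scaling.

A \emph{strategy} is a progressively measurable function $\alpha^j(t,\omega)$ of the state path $\omega$, bounded by a multiple of $1+\sup_{t'\le t}\|\omega_{t'}\|$. This includes the Markovian strategies $\phi_j(t,X_t)$ of \cite{HLZ}. Each profile $\alpha=(\alpha^j)_j$ determines a unique law $\PP_x$ of the state, given by Girsanov's formula \cite[Corollary~3.5.16 and Section~5.3]{KS}. For an initial law $\mu$, the \emph{exploitability} of player $j$ and its average are
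\[
\Ex^j_x(\alpha)=J^j_x(\alpha)-\inf_{\tilde\alpha^j}J^j_x(\tilde\alpha^j,\alpha^{-j}),\qquad
\Ex_\mu(\alpha)=\frac1N\sum_{j=1}^N\int\Ex^j_x(\alpha)\,\mu(\mathrm{d}x).
\]
Against Lipschitz Markovian opponents, the infimum is the value of a Markov control problem, so it is unchanged if only Markovian deviations are allowed \cite{Kry}.

\begin{defn}[Approximate solution]\label{def:sol}
A profile $\alpha$ is an \emph{$\varepsilon$-solution} for $\mu$ if there is a profile $\hat\alpha$ with $\Ex_\mu(\hat\alpha)\le\varepsilon$ such that the corresponding states $X$ and $\hat X$, started from a common $x\sim\mu$, can be coupled with $\E\|X_1-\hat X_1\|^2\le\varepsilon N$.
\end{defn}

This covers two usual criteria. Taking $\hat\alpha=\alpha$ gives small average exploitability. Taking $\hat\alpha$ to be an exact Nash equilibrium gives a small mean-square error in the terminal states.

\begin{defn}[Lipschitz and local profiles]
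A profile is \emph{$\Lambda$-Lipschitz} if, for all $t,\omega,\omega'$,
\[
\|\alpha(t,\omega)-\alpha(t,\omega')\|\le\Lambda\sup_{t'\le t}\|\omega_{t'}-\omega'_{t'}\|.
\]
It is \emph{$(K,N_T)$-local} if there is a grid $0=t_0<\dots<t_{N_T}=1$ such that $\alpha^j_t=\phi_{j,k}(X_{t_k})$ on $[t_k,t_{k+1})$, where $\phi_{j,k}$ depends only on the coordinates within graph distance $K$ of $j$.
\end{defn}

For a Markovian profile, $\Lambda$ bounds the Lipschitz constant of the joint feedback map $\R^N\to\R^N$.

\subsection{Existing Work: Static Expressivity from \cite{HLZ}}

An NTM of depth $K$ has $K-1$ hidden layers and an output layer, each of which combines values at adjacent vertices \cite[Definition~3.2]{HLZ}. Using one NTM for each player and time step therefore gives a $(K,N_T)$-local profile, whatever the widths and weights.

Suppose that the joint best response map $A$ of a static game satisfies
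\begin{equation}\label{eq:contr}
\|A(x,a)-A(x,b)\|_\infty\le\rho\|a-b\|_\infty,\qquad\rho<1.
\end{equation}
By \cite[Theorem~3.5]{HLZ}, NTMs of depth $K$ approximate the equilibrium with error $O(\rho^{K-1})$, up to a term that can be made small by increasing the width.

There are two natural ways to impose \eqref{eq:contr} on the data of \eqref{eq:game}. The \emph{static version} of the game has actions $a^j\in[-1,1]$ and costs $\frac12(a^j)^2+g^j(x+a)$. In the \emph{open-loop version}, controls are processes adapted to $W$ that do not react to deviations, and the norm in \eqref{eq:contr} is $\max_j\|\alpha^j\|_{L^2}$. Our examples are contractions in both senses.

\section{Lower Bounds for Graph-Based Architectures}\label{sec:lower}

\subsection{The Main Result}

\begin{thm}\label{thm:main}
For all $\kappa,\rho\in(0,1)$ there are $\Delta\in\N$ and $\varepsilon_0,c>0$ with the following property. For infinitely many $N$, there exist a connected graph on $N$ vertices with degrees at most $\Delta$, a game \eqref{eq:game} on it with $2\pi$-periodic terminal costs, and a law $\mu$ on $\{0,\pi\}^N$, such that:
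\begin{enumerate}[(i)]
\item The quantities $|g^j|$, $\|\nabla g^j\|$ and $\|\nabla^2g^j\|_F$ are at most $\rho$ everywhere, and
\[
\sum_j\big(\partial_jg^j(x)-\partial_jg^j(y)\big)(x^j-y^j)\ge-\rho\|x-y\|^2,\qquad\forall x,y\in\R^N.
\]
\item The static and open-loop best response maps are $\rho$-contractions. The players are matched in adjacent pairs. In the unique open-loop equilibrium, the controls of each pair depend only on its own initial states and noises.
\item Every $\Lambda$-Lipschitz $\varepsilon_0$-solution for $\mu$ has $\Lambda\ge c(\log N)^{1-\kappa}$.
\item Every $(K,N_T)$-local $\varepsilon_0$-solution for $\mu$ has $KN_T\ge c(\log N)^{1-\kappa}$.
\end{enumerate}
\end{thm}

The profile may be designed with full knowledge of the graph, the costs and $\mu$, so the obstruction does not depend on the training algorithm. Part (iii) applies to every architecture, including fully connected and recurrent ones.

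\begin{rem}[The Nash system]
Let $(v^j)_j$ be a classical periodic solution of
\[
\partial_tv^j+\frac12\sum_k\partial_{kk}v^j-\frac12|\partial_jv^j|^2-\sum_{k\ne j}\partial_kv^k\,\partial_kv^j=0,\qquad v^j(1,\cdot)=g^j.
\]
By It\^o's formula, the feedback $(-\partial_jv^j)_j$ has zero exploitability. Hence
\[
\sup_{t,x}\big\|(\partial_k\partial_jv^j)_{j,k}\big\|\ge c(\log N)^{1-\kappa}.
\]
Semi-monotonicity and smallness of each individual cost are therefore not enough for a dimension-free estimate of the type proved in \cite{CJR}.
\end{rem}

\subsection{A Parity Circuit That Tolerates Errors}\label{sec:circuit}

We use two known facts.

\smallskip
\noindent\textbf{Depth-robust graphs \cite{Sch}.} For every $\kappa\in(0,1)$ there are $q\in\N$ and $\beta\in(0,1)$ such that, for infinitely many $n$, some directed graph $H$ on $[n]$ has the following properties. Each edge $k\to\ell$ has $k<\ell$. Each vertex meets at most $q$ edges. After the deletion of any set of at most $\beta n$ vertices, a directed path with at least $n^{1-\kappa}$ vertices remains. (Schnitger deletes edges; the vertex form follows because the degrees are bounded.)

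\smallskip
\noindent\textbf{Expanders \cite{HLW}.} For every $\lambda>0$ there is $D\in\N$ such that every finite set $S$ carries permutations $\pi_1,\dots,\pi_D$ with
\begin{equation}\label{eq:exp}
\Big\|\frac1D\sum_{d=1}^Df\circ\pi_d-\bar f\,\mathbf 1\Big\|\le\lambda\|f\|,\qquad\forall f\in\R^S,
\end{equation}
where $\bar f$ is the mean of $f$. One obtains them from a fixed power of a bounded-degree expander on $S$.

\smallskip
Let $w_0$ be uniform on $S$, and let $w_e=\pi_{d_e}(w_{e-1})$ with independent uniform $d_e\in[D]$. For functions $|f_e|\le1$,
\begin{equation}\label{eq:walk}
\Big|\E\prod_{e=1}^pf_e(w_e)-\prod_{e=1}^p\bar f_e\Big|\le p\lambda.
\end{equation}
Indeed, the expectation is the mean of $f_1P(f_2P(\cdots Pf_p))$, where $P$ is the transition operator of the walk. Replacing one factor $P$ by the averaging operator changes it by at most $\lambda$.

\smallskip
\noindent\textbf{Thresholds.} Fix $\kappa$, and set $\delta=\beta/(1500q)$ and $R=\lceil\delta^{-2}\rceil$. Choose disjoint closed intervals $I_1,\dots,I_R\subset(-\frac12,\frac12)$ of positive length. Let $\psi_r:\R\to[-1,1]$ be smooth, equal to $-1$ to the left of $I_r$ and to $1$ to its right. Let $L\ge1$ be a common Lipschitz constant. Separating the cases $|z|\ge\frac12$ and $|z|<\frac12$ gives, for $z\in[-1,1]$,
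\begin{equation}\label{eq:psi}
\frac1R\sum_{r=1}^R\big(1-|\psi_r(z)|\big)\le\frac2R(1-|z|),\qquad|\psi_r(z)-z|\le3(1-|z|).
\end{equation}

\smallskip
\noindent\textbf{Gates.} Let $\lambda\in(0,\delta]$, to be fixed later. Take $D$ from \eqref{eq:exp} and put $M=RD^{2q}$. Starting from a set $\T_0$ of size $M^n$, define the \emph{layers}
\[
\T_\ell=\T_{\ell-1}\times[D]^{2q}\times[R],\qquad|\T_\ell|=M^{n+\ell},\qquad\ell\in[n].
\]
The elements of $\T=\T_1\sqcup\dots\sqcup\T_n$ are the \emph{gates}. A gate $\tau\in\T_\ell$ has weight $m_\tau=1/(n|\T_\ell|)$, so the weights sum to one.

For each $\ell$, list the in-neighbors of $\ell$ in $H$ as $k_1,\dots,k_p$, with \emph{each listed twice}. Thus $p\le2q$. A gate $\tau=(w_0,d_1,\dots,d_{2q},r)\in\T_\ell$ determines a walk $w_e=\pi_{d_e}(w_{e-1})$ on $S=\T_{\ell-1}$. Its $e$-th \emph{parent} $\tau_e$ is the image of $w_e$ under the coordinate projection $\T_{\ell-1}\to\T_{k_e}$. The parents do not depend on the last coordinate $r=r(\tau)$. Each map $\tau\mapsto\tau_e$ sends the uniform law on $\T_\ell$ to the uniform law on $\T_{k_e}$.

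For $u\in[-1,1]^\T$, put $\Pi_\tau(u)=\prod_{e=1}^pu_{\tau_e}$, with the empty product equal to $1$. On input $s\in\{\pm1\}^\T$, the circuit is the system $u_\tau=s_\tau\psi_{r(\tau)}(\Pi_\tau(u))$.

\begin{prop}\label{prop:circuit}
Let $s$ be uniform on $\{\pm1\}^\T$. Suppose that $u:\{\pm1\}^\T\to[-1,1]^\T$ satisfies
\begin{align}
\E\sum_\tau m_\tau\big|u_\tau(s)-s_\tau\psi_{r(\tau)}(\Pi_\tau(u(s)))\big|&\le\delta,\label{eq:res}\\
\sum_\tau m_\tau|u_\tau(z)-u_\tau(z')|^2&\le B\sum_\tau m_\tau\mathbf 1_{\{z_\tau\ne z'_\tau\}},\qquad\forall z,z'\in\{\pm1\}^\T.\label{eq:lip}
\end{align}
If $n$ is sufficiently large, then $\log B\ge n^{1-\kappa}/4$.
\end{prop}

The thresholds force most gates to take values near $\pm1$, and the products then increase the sensitivity from layer to layer. Depth robustness prevents the error budget from interrupting all long chains of layers.

\subsection{Realization on a Bounded-Degree Graph}\label{sec:graph}

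Replace each gate $\tau\in\T_\ell$ by a set $V_\tau$ of $M^{2n-\ell}\ge M^n$ \emph{sites}. Their disjoint union $V$ has $nM^{3n}$ elements, and $|V_\tau|=m_\tau|V|$. Write $\tau(i)$ for the gate of site $i$, and $r(i)=r(\tau(i))$.

Fix a layer $\ell$, an index $e$ and a gate $\sigma\in\T_{k_e}$. The sites $i$ of layer $\ell$ with $\tau(i)_e=\sigma$ form a set of size $|V_\sigma|$. Choose a bijection $b$ from this set to $V_\sigma$. Using \eqref{eq:exp} on $S=V_\sigma$, define
\[
P_ef(i)=\frac1D\sum_{d=1}^Df\big(\pi_d(b(i))\big),\qquad f\in\R^V.
\]
Join $i$ to the sites that appear in these averages. Each site then has at most $2qD$ neighbors. Adding a spanning path makes the graph connected and raises the degrees by at most two.

Let $\bar f_\sigma$ be the mean of $f$ on $V_\sigma$. By \eqref{eq:exp} with the Cauchy--Schwarz inequality, and by counting, respectively,
\begin{align}
\frac1{|V|}\sum_{i}\sum_e\big|P_ef(i)-\bar f_{\tau(i)_e}\big|&\le2q\lambda&&\text{if }|f|\le1,\label{eq:mix}\\
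\sum_i\sum_eP_ef(i)&\le2q\sum_if(i)&&\text{if }f\ge0.\label{eq:count}
\end{align}
By \eqref{eq:exp} again, the linear form $f\mapsto P_ef(i)$ has Euclidean norm at most $\lambda+M^{-n/2}$. This is at most $2\lambda$ for large $n$.

This graph already gives a result for static games. A static profile $a^j=\phi_j(x)$ has \emph{radius} $K$ if each $\phi_j$ depends only on the states within distance $K$ of $j$.

\begin{thm}\label{thm:static}
\begin{enumerate}[(i)]
\item For every $\kappa\in(0,1)$ there are $\Delta,\varepsilon_1,c>0$ such that the following holds for infinitely many $N$. There are a static game on $N$ vertices of degree at most $\Delta$, with actions in $[-1,1]$ and costs $\frac12(a^j-A_j(x,a^{-j}))^2$, and a law of $x$ on $\{\pm1\}^N$, for which every profile of average exploitability at most $\varepsilon_1$ has radius at least $c(\log N)^{1-\kappa}$. The maps $A_j$ take values in $[-1,1]$ and are Lipschitz uniformly in $N$.
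\item Consider any static game on a graph with compact convex action sets and continuous single-valued best responses. For $\varepsilon\in(0,1]$, there is a profile of radius at most $1+4\varepsilon^{-1}\log N$ in which, at every state, all but $\varepsilon N$ players play a best response.
\end{enumerate}
\end{thm}

\subsection{Incentives Created by Feedback}\label{sec:dyn}

We now define the game of Theorem~\ref{thm:main}. Each site $i\in V$ carries two players: a \emph{leader}, also denoted by $i$, and a \emph{follower} $i'$ adjacent only to $i$. Both move simultaneously, as in \eqref{eq:game}. Thus $N=2|V|$, and the degrees are at most $\Delta=2qD+3$.

Let $\gamma\in(0,\rho/2]$ be small, and let $\chi(y)=\frac12\sin2y$. Define the absolute constant
\begin{equation}\label{eq:c0}
c_0=\int_0^1e^{-7(1-t)/2}\,\frac{1+e^{-2t}}2\cdot\frac{e^{-t/2}-e^{-9t/2}}4\ud t>0.
\end{equation}
Choose a smooth $1$-Lipschitz function $\zeta:\R\to[-1,1]$, with compactly supported derivative, such that $|\zeta(z)-z|\le\gamma$ on $[-1,1]$. Write $\chi(x)=(\chi(x^j))_{j\in V}$, a vector that involves only the leaders. The terminal costs are
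\begin{equation}\label{eq:costs}
g^{i'}(x)=-\gamma\sin x^i\sin x^{i'},\qquad g^i(x)=-\gamma^3F_i(x)\sin x^{i'},
\end{equation}
where
\begin{equation}\label{eq:F}
F_i(x)=\psi_{r(i)}\bigg(\prod_e\zeta\Big(\frac{[P_e\chi(x)](i)}{c_0\gamma^4}\Big)\bigg).
\end{equation}
For $s\in\{\pm1\}^\T$, let $x(s)$ be the state with $x^{i'}=0$, $x^i\in\{0,\pi\}$ and $\cos x^i=s_{\tau(i)}$. Let $\mu$ be the law of $x(s)$ for uniform $s$.

A leader's terminal cost does not involve its own state, so in open loop the leader does nothing. In closed loop, the follower reacts to the leader's state and cannot distinguish noise from control. The leader therefore has a reason to move. The next two results make this precise for every approximate equilibrium, whatever the remaining players do.

\begin{lem}\label{lem:foc}
Fix a profile $\alpha$, an initial state $x$ and a player $j$. Suppose that $|g^j|\le\theta\le\frac12$ and $\Ex^j_x(\alpha)\le\theta^3$. Then $\|\alpha^j\|_{L^2}\le3\theta$, and every progressively measurable process $\xi$ with $|\xi|\le1$ satisfies
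\[
\bigg|\E\int_0^1\alpha^j_t\xi_t\ud t+\E\Big[g^j(X_1)\int_0^1\xi_t\ud W^j_t\Big]\bigg|\le11\,\theta^{3/2}.
\]
\end{lem}

\begin{prop}\label{prop:pair}
For every profile $\alpha$, initial state $x=x(s)$, site $i$ and constant $f\in[-1,1]$,
\[
\bigg|\frac{\E_x\chi(X^i_1)}{c_0\gamma^4}-s_{\tau(i)}f\bigg|\le C\Big(\gamma^{1/2}+\gamma^{-1}\E_x|F_i(X_1)-f|+\gamma^{-13}\big(\Ex^i_x(\alpha)+\Ex^{i'}_x(\alpha)\big)\Big).
\]
\end{prop}

Under a sufficiently Lipschitz or local profile, the averages in \eqref{eq:F} are nearly deterministic given $s$. Proposition~\ref{prop:pair} then shows that the rescaled means of $\chi(X^i_1)$ evaluate the circuit, so Proposition~\ref{prop:circuit} applies.

\section{Conclusion and Future Studies}\label{sec:concl}

Contraction conditions constrain only the marginal costs $\partial_jg^j$. In closed loop, the externalities $\partial_kg^j$ with $k\ne j$ also create incentives, and these can propagate over long distances. A size-independent expressivity theorem for Markovian equilibria therefore needs a further hypothesis, for example on the sum $\sum_k|\partial_kg^j|$ or on the geometry of the graph. In our examples this sum is large, the degree bound depends on $\rho$, and the graphs are built from expanders.

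Several questions remain open. The law $\mu$ has correlated coordinates, and we do not know whether the theorem holds for a product law known to the designer. We have a nearly matching upper bound only for static games. Part (iii) of Theorem~\ref{thm:main} bounds the sensitivity of the joint feedback map, and gives no bound on the number of parameters of an unrestricted network. Finally, the constants are large, so the theorem is asymptotic and says nothing about experiments with small $N$.

\appendix
\section{Proofs of Theorems and Propositions}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:circuit}}

\begin{proof}
We may assume $B\le e^n$. Write $\av{\cdot}_\ell$ for the average over $\tau\in\T_\ell$, and abbreviate $\Pi_\tau=\Pi_\tau(u(s))$.

\smallskip
\noindent\textbf{Step 1: Most layers compute parities.} Define
\[
a_\ell=\E\av{|u_\tau-s_\tau\psi_{r(\tau)}(\Pi_\tau)|}_\ell,\qquad
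b_\ell=\E\av{1-|u_\tau|}_\ell,\qquad
\tilde a_\ell=\E\av{|u_\tau-s_\tau\Pi_\tau|}_\ell.
\]
We have $1-|\Pi_\tau|\le\sum_e(1-|u_{\tau_e}|)$, and $\Pi_\tau$ does not depend on $r(\tau)$. Hence \eqref{eq:psi} gives
\[
b_\ell\le a_\ell+\frac4R\sum_{k\to\ell}b_k,\qquad\tilde a_\ell\le a_\ell+6\sum_{k\to\ell}b_k.
\]
By \eqref{eq:res}, $\sum_\ell a_\ell\le\delta n$. Since $R\ge8q$, summing over $\ell$ gives $\sum_\ell b_\ell\le2\delta n$, and then $\sum_\ell(\tilde a_\ell+b_\ell)\le15q\delta n$.

Call $\ell$ \emph{good} if $\tilde a_\ell+b_\ell\le0.01$. At most $1500q\delta n=\beta n$ layers are not good. Thus $H$ contains a directed path of at least $n^{1-\kappa}$ good layers.

\smallskip
\noindent\textbf{Step 2: Concentration of overlaps.} For $t\in[0,1]$, let $(s_\tau,s'_\tau)$ be independent pairs of uniform signs with $\E s_\tau s'_\tau=t$. Set
\[
Q_\ell=\av{u_\tau(s)u_\tau(s')}_\ell,\qquad c_\ell(t)=\E Q_\ell.
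\]
Let the distance $\mathsf d$ between two configurations of pairs be the total weight of the gates at which they differ. By \eqref{eq:lip} and the Cauchy--Schwarz inequality, the values of $Q_\ell$ at two configurations differ by at most $2\sqrt{nB\,\mathsf d}$.

Let $\mathcal A$ be a set of configurations of probability at least $\frac12$, and let $Y$ be the distance to $\mathcal A$. Changing the pair at $\tau$ changes $Y$ by at most $m_\tau$, and $Y$ vanishes on $\mathcal A$. The Efron--Stein inequality gives
\[
\tfrac12(\E Y)^2\le\Var Y\le\tfrac12\sum_\tau m_\tau^2\le\tfrac12M^{-n}.
\]
Apply this to the sets where $Q_\ell$ is at most, and at least, a median. Since $B\le e^n$ and $M\ge R>e^4$, for large $n$ we obtain
\begin{equation}\label{eq:var}
\Var Q_\ell\le8nBM^{-n/2}\le0.01,\qquad\forall\ell\in[n],\ t\in[0,1].
\end{equation}

\smallskip
\noindent\textbf{Step 3: A recursion for the overlaps.} Let $\ell$ be good, and write $\Pi'_\tau=\Pi_\tau(u(s'))$. First,
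\[
\E\big|Q_\ell-\av{s_\tau s'_\tau\Pi_\tau\Pi'_\tau}_\ell\big|\le2\tilde a_\ell\le0.02.
\]
Second, $\Pi_\tau\Pi'_\tau\in[-1,1]$ is constant on each group of $R$ gates that differ only in $r$. The mean of $s_\tau s'_\tau$ over such a group is within $R^{-1/2}\le\delta$ of $t$ in $L^1$. Therefore
\[
\E\big|\av{s_\tau s'_\tau\Pi_\tau\Pi'_\tau}_\ell-t\av{\Pi_\tau\Pi'_\tau}_\ell\big|\le\delta.
\]
Third, each in-neighbor of $\ell$ is listed twice, so \eqref{eq:walk} gives, for every $(s,s')$,
\[
\Big|\av{\Pi_\tau\Pi'_\tau}_\ell-\prod_{k\to\ell}Q_k^2\Big|\le2q\lambda.
\]
Since $\delta+2q\lambda\le0.01$, we conclude that $c_\ell(t)\le t\,\E\prod_{k\to\ell}Q_k^2+0.03$. Together with $|Q_k|\le1$ and \eqref{eq:var}, this yields
\begin{equation}\label{eq:rec}
c_\ell(0)\le0.03,\qquad c_\ell(t)\le c_k(t)^2+0.04\quad\text{for each edge }k\to\ell.
\end{equation}
Moreover, $c_\ell(1)=\E\av{u_\tau^2}_\ell\ge1-2b_\ell\ge0.98$.

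\smallskip
\noindent\textbf{Step 4: Growth of the sensitivity.} The Fourier--Walsh expansion \cite[Section~2.4]{OD} gives
\[
c_\ell(t)=\sum_{S\subset\T}\av{\hat u_\tau(S)^2}_\ell\,t^{|S|}.
\]
Thus, for good $\ell$, the function $c_\ell$ is convex and strictly increasing on $[0,1]$. Let $\eta_\ell\in(0,1)$ be the unique solution of $c_\ell(1-\eta_\ell)=\frac12$.

If $k\to\ell$ and both layers are good, then \eqref{eq:rec} gives $c_\ell(1-\eta_k)\le\frac13$. By convexity,
\[
c_\ell\big(1-\tfrac34\eta_k\big)\le\tfrac34\cdot\tfrac13+\tfrac14=\tfrac12,
\]
so $\eta_\ell\le\frac34\eta_k$. On the other hand, \eqref{eq:lip} at correlation $t=1-\eta_\ell$ gives
\[
0.48\le c_\ell(1)-c_\ell(1-\eta_\ell)=\tfrac12\E\av{|u_\tau(s)-u_\tau(s')|^2}_\ell\le\tfrac14nB\eta_\ell.
\]
At the end of the path from Step~1, these bounds imply $nB\ge(4/3)^{n^{1-\kappa}-1}$. Since $\log\frac43>\frac14$, the claim follows for large $n$.
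\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}

\begin{proof}
(i) Use the graph on $V$ from Section~\ref{sec:graph}, with $\lambda=\delta/(4qL)$ and $\Delta=2qD+2$. Let
\[
A_i(x,a^{-i})=x^i\,\psi_{r(i)}\Big(\prod_eP_ea(i)\Big),\qquad x^i=s_{\tau(i)},
\]
with $s$ uniform, and set $\varepsilon_1=\delta^2/8$. Given a profile of radius $K$ and average exploitability at most $\varepsilon_1$, let $u_\tau(s)$ be its mean action on $V_\tau$.

The average of $\E|a^i-A_i|$ is at most $\sqrt{2\varepsilon_1}=\delta/2$. By \eqref{eq:mix}, the left side of \eqref{eq:res} is then at most $\delta/2+2qL\lambda=\delta$. Each coordinate of $x$ affects at most $(\Delta+1)^K$ actions, so \eqref{eq:lip} holds with $B=4(\Delta+1)^K$ by Jensen's inequality. Proposition~\ref{prop:circuit} and $\log N\le4n\log M$ give the result.

(ii) In the current graph, initially $G$, choose a vertex and let $B_r$ be the ball of radius $r$ around it. Take the least $r$ with $|B_{r+1}|\le(1+\varepsilon)|B_r|$. Then $r\le\log N/\log(1+\varepsilon)\le2\varepsilon^{-1}\log N$. Declare $B_r$ a cluster and $B_{r+1}\setminus B_r$ frozen, delete both sets, and repeat.

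At most $\varepsilon N$ players are frozen, and distinct clusters are not adjacent. Give each frozen player a fixed action. By Brouwer's theorem each cluster has an equilibrium, which can be chosen as a function of the states of the cluster and its neighbors. These lie within distance $2r+1$ of each member of the cluster.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:foc}}

\begin{proof}
\noindent\textbf{Step 1: The control is small.} Let $a=\|\alpha^j\|_{L^2}$, which is finite by linear growth. Let $\PP^0_x$ be the law of the state when $j$ switches to the zero strategy. The two drifts differ only in coordinate $j$, so the relative entropy of $\PP_x$ with respect to $\PP^0_x$ is $a^2/2$. By Pinsker's inequality, the two expectations of $g^j(X_1)$ differ by at most $\theta a$. Hence $a^2/2\le\theta a+\theta^3$, which gives $a\le3\theta$.

\smallskip
\noindent\textbf{Step 2: A deviation with an explicit density.} Let $\nu$ be the first time at which $|\int_0^t\xi\ud W^j|$ reaches $\theta^{-1/2}$. Put
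\[
\tilde\xi_t=\xi_t\mathbf 1_{\{t\le\nu\}},\qquad U_t=\int_0^t\tilde\xi\ud W^j,\qquad Z_t=1+hU_t,\qquad h=\pm\theta^{3/2}.
\]
Then $\frac12\le Z_t\le\frac32$. Since $W=X-x-\int_0^\cdot\alpha\ud t$, the bounded process $h\tilde\xi/Z$ has a version that is a progressively measurable function of the state path. So $\alpha^j+h\tilde\xi/Z$ is a strategy. By Girsanov's theorem, the state has law $Z_1\cdot\PP_x$ under this deviation. As $Z$ is a martingale, the cost of $j$ changes by exactly
\[
h\,\E[g^j(X_1)U_1]+\E\int_0^1\Big(h\,\alpha^j_t\tilde\xi_t+\frac h2U_t|\alpha^j_t|^2+\frac{h^2\tilde\xi_t^2}{2Z_t}\Big)\ud t.
\]
This is at least $-\theta^3$ for both signs of $h$, and the last term contributes at most $\theta^3$. Therefore
\[
\bigg|\E[g^j(X_1)U_1]+\E\int_0^1\alpha^j_t\tilde\xi_t\ud t\bigg|\le2\theta^{3/2}+\tfrac12\theta^{-1/2}a^2\le7\theta^{3/2}.
\]
Doob's inequality gives $\PP_x(\nu\le1)\le\theta$, so $\|\xi-\tilde\xi\|_{L^2}\le\theta^{1/2}$. Replacing $\tilde\xi$ by $\xi$ changes the left side by at most $(\theta+a)\theta^{1/2}\le4\theta^{3/2}$.
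\end{proof}

\subsection{Proof of Proposition~\ref{prop:pair}}

\begin{proof}
The left side is always at most $C\gamma^{-4}$, so we may assume $\Ex^i_x(\alpha)+\Ex^{i'}_x(\alpha)\le\gamma^9$. Lemma~\ref{lem:foc} then applies to the leader with $\theta=\gamma^3$ and to the follower with $\theta=\gamma$.

In this proof write $W=W^i$, $W'=W^{i'}$, $a=\int_0^1\alpha^i_t\ud t$ and $a'=\int_0^1\alpha^{i'}_t\ud t$. Thus
\[
X^i_1=x^i+W_1+a,\qquad X^{i'}_1=W'_1+a',\qquad\E a^2\le9\gamma^6,\qquad\E(a')^2\le9\gamma^2.
\]

\smallskip
\noindent\textbf{Step 1: The follower reacts to the leader's noise.} Let $\Theta=\E[\chi(W_1)\sin X^{i'}_1]$. With $(\mathcal F_t)$ the filtration of the state, set
\[
\xi'_t=\E[\chi(W_1)\cos W'_1\mid\mathcal F_t]=e^{-5(1-t)/2}\chi(W_t)\cos W'_t.
\]
Since $\E[\chi(W_1)\sin W'_1]=0$, Taylor's formula and Lemma~\ref{lem:foc} give
\[
\Theta=\E\int_0^1\alpha^{i'}_t\xi'_t\ud t+O(\gamma^2)
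=\gamma\,\E\Big[\sin X^i_1\sin X^{i'}_1\int_0^1\xi'_t\ud W'_t\Big]+O(\gamma^{3/2}).
\]
The product $\sin X^i_1\sin X^{i'}_1$ is within $O(\gamma)$ of $s_{\tau(i)}\sin W_1\sin W'_1$ in $L^2$. The martingale $e^{-(1-t)}\sin W_t\sin W'_t$ has $\mathrm{d}W'$-integrand $e^{-(1-t)}\sin W_t\cos W'_t$. By It\^o's isometry and \eqref{eq:c0},
\[
\E\Big[\sin W_1\sin W'_1\int_0^1\xi'_t\ud W'_t\Big]=\int_0^1e^{-7(1-t)/2}\,\E[\cos^2W'_t]\,\E[\chi(W_t)\sin W_t]\ud t=c_0.
\]
Consequently, $\Theta=c_0\gamma s_{\tau(i)}+O(\gamma^{3/2})$.

\smallskip
\noindent\textbf{Step 2: The leader exploits the reaction.} Set
\[
\xi_t=\E[\cos2W_1\mid\mathcal F_t]=e^{-2(1-t)}\cos2W_t,
\]
so that $\int_0^1\xi_t\ud W_t=\chi(W_1)$. The function $\chi$ is $\pi$-periodic, and $\E\chi(W_1)=0$. Taylor's formula and Lemma~\ref{lem:foc} give
\begin{align*}
\E\chi(X^i_1)&=\E\int_0^1\alpha^i_t\xi_t\ud t+O(\gamma^6)
=\gamma^3\,\E\big[F_i(X_1)\chi(W_1)\sin X^{i'}_1\big]+O(\gamma^{9/2})\\
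&=\gamma^3f\,\Theta+O\big(\gamma^3\E|F_i(X_1)-f|+\gamma^{9/2}\big).
\end{align*}
Insert the value of $\Theta$ from Step~1 and divide by $c_0\gamma^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The constants $q,\beta,\delta,R,L$ depend only on $\kappa$. We choose $\gamma$ next, then $\lambda$ and $\varepsilon_0$. This fixes $D$, $M$ and $\Delta$. Finally, $n$ is taken large.

\smallskip
\noindent\textbf{Step 1: Parts (i) and (ii).} The function $F_i$ is obtained by applying a smooth outer function to at most $2q$ linear forms in $\chi(x)$, each of Euclidean norm at most $2\lambda$. The first two derivatives of the outer function are bounded in terms of $\kappa$ and $\gamma$ only. For small $\lambda$, the chain rule therefore gives $\|\nabla F_i\|\le1$ and $\|\nabla^2F_i\|_F\le1$. The three quantities in (i) are then at most $4\gamma^3$ for a leader and $2\gamma$ for a follower. Both bounds are at most $\rho$. The monotonicity inequality follows from
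\[
\partial_ig^i=0,\qquad\partial_{i'}g^{i'}=-\gamma\sin x^i\cos x^{i'}.
\]

In the open-loop game, a leader's control does not affect its terminal cost, so its best response is $0$. A follower's cost is strongly convex in its control, because $\gamma<1$. Its best response is characterized by
\[
\alpha^{i'}_t=\gamma\,\E\big[\sin X^i_1\cos X^{i'}_1\bigm|W_{[0,t]}\big].
\]
The right side is $\gamma$-Lipschitz in $L^2$ in each of $\alpha^i$ and $\alpha^{i'}$. Hence the best response has Lipschitz constant at most $\gamma/(1-\gamma)\le\rho$. When $\alpha^i=0$, Picard iteration shows that it depends only on the data of the pair. The static game is treated in the same way, without the expectation.

\smallskip
\noindent\textbf{Step 2: Two stability estimates.} Let $\Gamma=\pi^2e^{2\Lambda}$ for a $\Lambda$-Lipschitz profile, and $\Gamma=(\Delta+1)^{2KN_T}$ for a $(K,N_T)$-local one. We claim that, for $x,y\in\{0,\pi\}^N$ and any set $S$ of players,
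\begin{align}
\sum_j\big|\E_x\chi(X^j_1)-\E_y\chi(X^j_1)\big|^2&\le\Gamma\,\#\{j:x^j\ne y^j\},\label{eq:S1}\\
\Var_x\Big(\sum_{j\in S}\chi(X^j_1)\Big)&\le\Gamma|S|.\label{eq:S2}
\end{align}
In both cases $X$ is a strong solution of \eqref{eq:game}.

In the Lipschitz case, Gronwall's lemma shows that $X_1$ is $e^\Lambda$-Lipschitz in the initial state and along Cameron--Martin shifts of $W$. The first property gives \eqref{eq:S1}. The second gives \eqref{eq:S2}, by the Gaussian Poincar\'e inequality.

In the local case, $X^j_1$ is a function of the initial states and noises within distance $KN_T$ of $j$. One initial coordinate thus affects at most $(\Delta+1)^{KN_T}$ terminal states, and terminal states at distance greater than $2KN_T$ are independent. Both estimates follow, since $|\chi|\le\frac12$.

\smallskip
\noindent\textbf{Step 3: An approximate solution evaluates the circuit.} Let $\alpha$ be an $\varepsilon_0$-solution satisfying \eqref{eq:S1}--\eqref{eq:S2}, and take $\hat\alpha$ and $\hat X$ from Definition~\ref{def:sol}. Suppose first that $\Gamma\le e^n$. Write $\E_s$ for the expectation given the initial state $x(s)$, and define
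\[
\bar\chi_\tau=\frac1{|V_\tau|}\sum_{i\in V_\tau}\chi(X^i_1),\qquad
u_\tau(s)=\zeta\Big(\frac{\E_s\bar\chi_\tau}{c_0\gamma^4}\Big),\qquad
f_\tau(s)=\psi_{r(\tau)}\big(\Pi_\tau(u(s))\big).
\]
By \eqref{eq:S1} and Jensen's inequality, $u$ satisfies \eqref{eq:lip} with $B=\Gamma/(c_0\gamma^4)^2$. It remains to check \eqref{eq:res}.

Put $L_*=L/(c_0\gamma^4)$. From \eqref{eq:F},
\[
|F_i(\hat X_1)-f_{\tau(i)}(s)|\le L_*\sum_e\Big|[P_e\chi(\hat X_1)](i)-\E_s\bar\chi_{\tau(i)_e}\Big|.
\]
We bound the average of the sum over $e$ by three comparisons.
\begin{itemize}
\item The average of $\E|\hat X^j_1-X^j_1|$ over the leaders is at most $\sqrt{2\varepsilon_0}$. By \eqref{eq:count}, replacing $\hat X_1$ by $X_1$ costs at most $2q\sqrt{2\varepsilon_0}$.
\item By \eqref{eq:mix}, replacing $[P_e\chi(X_1)](i)$ by $\bar\chi_{\tau(i)_e}$ costs at most $2q\lambda$.
\item By \eqref{eq:S2}, each $\bar\chi_\tau$ has conditional standard deviation at most $\sqrt{\Gamma/M^n}\le\lambda$ for large $n$. Replacing it by its conditional mean costs at most $2q\lambda$.
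\end{itemize}
Hence
\[
\frac1{|V|}\sum_i\E|F_i(\hat X_1)-f_{\tau(i)}(s)|\le4qL_*(\lambda+\sqrt{\varepsilon_0}).
\]

For each $s$ and $i$, apply Proposition~\ref{prop:pair} to $\hat\alpha$ with $f=f_{\tau(i)}(s)$. Then replace $\E_s\chi(\hat X^i_1)$ by $\E_s\chi(X^i_1)$, and average over $i$ and $s$. Since $|\zeta(z)-z'|\le|z-z'|+\gamma$ for $z'\in[-1,1]$, we obtain
\[
\E\sum_\tau m_\tau|u_\tau-s_\tau f_\tau|\le C\Big(\gamma^{1/2}+\gamma^{-1}qL_*(\lambda+\sqrt{\varepsilon_0})+\gamma^{-4}\sqrt{\varepsilon_0}+\gamma^{-13}\varepsilon_0\Big).
\]
Choose $\gamma$ with $C\gamma^{1/2}\le\delta/2$. Then choose $\lambda$ and $\varepsilon_0$ so that the remaining terms contribute at most $\delta/2$. These choices depend only on $\kappa$ and $\rho$, and they give \eqref{eq:res}.

\smallskip
\noindent\textbf{Step 4: Parts (iii) and (iv).} Proposition~\ref{prop:circuit} now gives $\log B\ge n^{1-\kappa}/4$, so $\log\Gamma\ge n^{1-\kappa}/5$ for large $n$. The latter inequality also holds when $\Gamma>e^n$. Since $N=2nM^{3n}$, we have $n\ge\log N/(4\log M)$. Substituting the two values of $\Gamma$ from Step~2 proves (iii) and (iv).
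\end{proof}

\end{document}
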